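# EXPONENTIAL TAIL INEQUALITIES FOR EMPIRICAL PROCESSES OF ϕ-MIXING SEQUENCES WITHOUT MIXING RATES

Claude

*Autonomous unpublished manuscript*

An upper tail inequality of Talagrand's type is proved for the empirical process of a stationary sequence, indexed by any countable, uniformly bounded class of functions. The only mixing assumption is that one coefficient $\phi_m$ is small. The bound involves $m$, variances of real partial sums, and the expected suprema for *independent* samples. Its Gaussian term has the optimal constant up to a factor $1+\varepsilon$ when $\phi_m\le\delta_\varepsilon$, and its linear term carries no logarithm. For uncentered sums of nonnegative functions the variances are not needed. The Kolmogorov–Smirnov statistics of a stationary ϕ-mixing sequence are shown to have uniformly sub-Gaussian tails if and only if they are bounded in probability.

*AMS subject classifications.* 60E15, 60G10, 62G30.

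*Key words and phrases.* Empirical processes, ϕ-mixing, Kiefer's inequality, Talagrand's inequality, generic chaining, selector processes.

## 1. Introduction

Let $\{X_i,-\infty<i<\infty\}$ be a strictly stationary sequence with values in a measurable space $\mathcal X$ and marginal law $\mu$. Put $\mathcal M_k=\sigma(X_i,i\le k)$, and let $\phi_n$ be the least number such that

$$|P(B\mid\mathcal M_k)-P(B)|\le\phi_n\quad\text{a.s.},\qquad B\in\sigma(X_i,\ i\ge k+n).\tag{1.1}$$

The sequence is ϕ-mixing if $\phi_n\to0$. For a countable, uniformly bounded class $\mathcal F$ of measurable functions, write $\mu f=\int f\,d\mu$ and

$$S_j(f)=\sum_{i=1}^j[f(X_i)-\mu f],\quad M_n(f)=\max_{j\le n}|S_j(f)|,\quad M_n(\mathcal F)=\sup_{f\in\mathcal F}M_n(f).\tag{1.2}$$

Let $X_1^*,X_2^*,\dots$ be independent with law $\mu$, and let

$$R_k=E\sup_{f\in\mathcal F}\Big|\sum_{i=1}^k[f(X_i^*)-\mu f]\Big|.\tag{1.3}$$

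Throughout, $L$ is an absolute constant which may change from line to line.

For independent vectors, Kiefer (1961) bounded the tail of the Kolmogorov–Smirnov statistic by a multiple of $e^{-(2-\varepsilon)\lambda^2}$. For general classes the corresponding result is the inequality of Talagrand (1996). If the $X_i$ are independent, $|f|\le1$ and $\operatorname{Var}f(X_1)\le\sigma^2$ on $\mathcal F$, the form due to Bousquet (2002) gives

$$P\{\sup_f|S_n(f)|>\sigma(2nx)^{1/2}+L(R_n+x)\}\le e^{-x}.\tag{1.4}$$

Sen (1974) pointed out that Kiefer's bound had no known analogue under ϕ-mixing. He obtained tails of order $\lambda^{-2(k+1)}$ when $\sum n^k\phi_n^{1/2}<\infty$.

Exponential bounds have since been found under rate conditions. Rio (2000) proved a bounded difference inequality when $\sum\phi_n<\infty$; it gives sub-Gaussian tails, with a non-optimal exponent, under Sen's conditions. Samson (2000) treated suprema when $\sum\phi_n^{1/2}<\infty$, with the second moment of the envelope in place of $\sigma^2$. For one bounded function, $\sum n^{-1/2}\phi_n<\infty$ yields Hoeffding's inequality and moderate deviations ([14], [6]). The inequalities of Adamczak (2008) for Markov chains and of Merlevède, Peligrad and Rio (2009) for strongly mixing sums need geometric rates, and their linear terms contain logarithms of $n$. The expected supremum itself is usually bounded by combining a mixing rate with an entropy condition ([7], [4], [5]).

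Our main purpose is to prove (1.4) with neither a mixing rate nor an entropy condition. Theorem 4.1 states that if $|f|\le1$ on $\mathcal F$ and $\phi_m\le\delta_\varepsilon$ for a single $m\le n$, then

$$P\{M_n(\mathcal F)>(1+\varepsilon)\sigma(2nx)^{1/2}+C_\varepsilon(\Gamma+mx)\}\le C_\varepsilon e^{-x}.\tag{1.5}$$

Here $\sigma^2$ bounds $j^{-1}\operatorname{Var}S_j(f)$ for $m\le j\le n$. The term $\Gamma$ is formed from $m$, the independent-sample quantities $R_k$, and the factor by which dependence can inflate the variance of a real sum. The inequality is one-sided, and is not a statement of concentration about $EM_n(\mathcal F)$.

The proof rests on a structural fact, established in Section 3. Even after conditioning on an event of probability $e^{-x}$, one can discard $O(mx)$ observations and divide the rest into layers that are no more clustered than independent samples of geometrically decreasing sizes. This gives a comparison theorem for nonnegative classes which requires only $\phi_m\le1/8$. Section 2 contains Bernstein inequalities, and the last section returns to Sen's question.

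Two deep results on independent variables are used: the covering theorem of Park and Pham (2024), and the decomposition theorem for empirical processes ([2], [20]). Lemma 2.1 combines a maximal inequality of the kind used by Peligrad (1985) with the John–Nirenberg iteration. Conditioning on the exceptional event follows Marton (1996), and control after removal of a few coordinates goes back to Talagrand (1995).

## 2. Bernstein inequalities from one mixing coefficient

We write $\|S_j\|=\sup_{f\in\mathcal F}|S_j(f)|$.

**LEMMA 2.1.** *Let $\phi_m\le1/8$, and let $|f|\le B$ on $\mathcal F$, where $B>0$.*

(i) *If $a\ge2mB$ and $P\{\|S_j\|>a\}\le1/8$ for all $j\le b$, then*

$$E[\exp\{M_b(\mathcal F)/(20a)\}\mid\mathcal M_0]\le2\quad\text{a.s.}\tag{2.1}$$

(ii) *If $v\ge0$ and $P\{\|S_j\|>vj^{1/2}+2mB\}\le1/8$ for all $j\le n$, then*

$$P\{M_n(\mathcal F)>L[v(nx)^{1/2}+mBx]\}\le e^{-x},\qquad x\ge1.\tag{2.2}$$

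PROOF. Omit the first $m-1$ terms of $S_b-S_i$ and apply (1.1). This gives $P\{\|S_b-S_i\|>2a\mid\mathcal M_i\}\le1/4$ for $0\le i\le b$. If $\tau$ is the first $j>i$ with $\|S_j-S_i\|>4a$, conditioning at $\tau$ shows that

$$\tfrac34P\{\tau\le b\mid\mathcal M_i\}\le P\{\|S_b-S_i\|>2a\mid\mathcal M_i\}\le\tfrac14 .$$

Also $\|S_\tau-S_i\|\le5a$. Restarting at each such time, we obtain $P\{M_b(\mathcal F)>5ak\mid\mathcal M_0\}\le3^{-k}$. The left side of (2.1) is therefore at most $1+\frac14\int_0^\infty e^{u/4}3^{1-u}du<2$.

In (ii) we may assume $x\le n$, since $M_n(\mathcal F)\le2nB$. Take $b=\lceil n/x\rceil\le2n/x$ and $a=vb^{1/2}+2mB$. Cover $\{1,\dots,n\}$ by at most $2x$ consecutive blocks of length $b$. Then $M_n(\mathcal F)$ is at most the sum of the block maxima, and successive conditioning gives $E\exp\{M_n(\mathcal F)/(20a)\}\le e^{2x}$. Thus $P\{M_n(\mathcal F)>60ax\}\le e^{-x}$. □

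For a single $f$ with $\operatorname{Var}S_j(f)\le\sigma^2j$ for $m\le j\le n$, Chebyshev's inequality allows $v=3\sigma$ in (2.2). The constant can be made nearly exact.

**LEMMA 2.2.** *For $0<\varepsilon<1$ there are $\delta_\varepsilon\in(0,1/8]$ and $C_\varepsilon<\infty$ with the following property. If $\phi_m\le\delta_\varepsilon$, $n\ge m$, $|f|\le1$, and $\operatorname{Var}S_j(f)\le\sigma^2j$ for $m\le j\le n$, then*

$$P\{M_n(f)>(1+\varepsilon)\sigma(2nx)^{1/2}+C_\varepsilon mx\}\le3e^{-x},\qquad x\ge C_\varepsilon.\tag{2.3}$$

PROOF. Let $\eta\le1/480$ be a small multiple of $\varepsilon$, and put $\delta_\varepsilon=\eta^6$. If $x\ge\eta^3n$, use $M_n(f)\le2n$. If $\sigma(n/x)^{1/2}\le m\eta^{-4}$, use (2.2). In the remaining case put $\theta=(2x/n)^{1/2}/\sigma$ and $b=\lceil\eta^2n/x\rceil$. Then

$$\eta^2\le bx/n\le2\eta^2,\qquad\theta m\le2\eta^4,\qquad\theta\sigma b^{1/2}\le2\eta,\qquad\sigma b^{1/2}\ge m\eta^{-3}.$$

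In particular $\operatorname{Var}S_j\le\sigma^2b$ for all $j\le b$. By (2.1) with $a=3\sigma b^{1/2}$,

$$E[\exp\{\theta M_b(f)/(120\eta)\}\mid\mathcal M_0]\le2.\tag{2.4}$$

Taylor's formula now gives $Ee^{\theta S_b}\le1+bx/n+L\eta^3$.

The sum $S'=S_{m+b}-S_m$ has the law of $S_b$, and $|S'-S_b|\le4m$. For $\xi=e^{\theta S'}$, (2.4) gives $E(\xi^2\mid\mathcal M_0)\le3$. Truncating $\xi$ at $\eta^{-3}$ and using (1.1), we find $E(\xi\mid\mathcal M_0)\le E\xi+\eta^{-3}\phi_m+3\eta^3$. Hence

$$E(e^{\theta S_b}\mid\mathcal M_0)\le e^{c},\qquad c=(1+L\eta)bx/n .$$

Thus $\exp(\theta S_{jb}-jc)$ is a supermartingale, and the same holds for $-f$. For $J=\lceil n/b\rceil$ we have $Jc\le(1+L\eta)x$. Outside an event of probability $2e^{-x}$, therefore,

$$\max_{j\le J}|S_{jb}|\le(Jc+x)/\theta\le(1+L\eta)\sigma(2nx)^{1/2}.$$

Finally $J\le2x/\eta^2\le e^x$ for $x\ge C_\varepsilon$. Apply (2.2) to each block, with $2x$ in place of $x$. Outside a further event of probability $e^{-x}$, all $J$ block maxima are at most $L(\eta\sigma n^{1/2}+mx)$. □

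## 3. Comparison with independent samples

For a countable class $\mathcal F$ of nonnegative measurable functions, not necessarily bounded, let

$$V_k=E\sup_{f\in\mathcal F}\sum_{i=1}^kf(X_i^*),\qquad N=\lceil n/m\rceil.\tag{3.1}$$

**THEOREM 3.1.** *Let $\phi_m\le1/8$ and $x\ge1$. With probability at least $1-e^{-x}$, there is a set $\Delta$ of at most $Lmx$ indices such that*

$$\sup_{f\in\mathcal F}\sum_{i\le n,\ i\notin\Delta}f(X_i)\le Lm\sum_{k=1}^NV_k/k.\tag{3.2}$$

*In particular, if $0\le f\le1$ on $\mathcal F$, then*

$$P\Big\{\sup_{f\in\mathcal F}\sum_{i\le n}f(X_i)>Lm\Big(x+\sum_{k=1}^NV_k/k\Big)\Big\}\le e^{-x}.$$

We first prove three lemmas. In them $\mathcal X$ is finite and $\mu(y)>0$ for every $y$. We adjoin a point $\partial$, standing for a missing observation, at which all functions vanish.

Let $Z_1,\dots,Z_N$ take values in $\mathcal X\cup\{\partial\}$ and be adapted to a filtration $\{\mathcal H_s\}$, with $\mathcal H_0$ trivial. Given a probability $Q$, put $p_{s,t}(y)=Q\{Z_t=y\mid\mathcal H_s\}$ for $s<t$ and $y\in\mathcal X$. Call the sequence *sparse* under $Q$ if $p_{0,t}(y)\le\mu(y)$ for all $t,y$, and

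$$\sum_{t>s}\sum_{y\in\mathcal X}p_{s,t}(y)\,1\{p_{s,t}(y)>\mu(y)\}\le1/16\quad\text{a.s.},\qquad0\le s<N.\tag{3.3}$$

Thus, in the whole future, few observations are made more likely by the past than they are under $\mu$.

**LEMMA 3.2.** *Let $Y_1,\dots,Y_N$ each have law $\mu$, put $\mathcal G_s=\sigma(Y_1,\dots,Y_s)$, and suppose that*

$$P(B\mid\mathcal G_s)\le P(B)+1/8,\qquad B\in\sigma(Y_t,\ t>s).\tag{3.4}$$

*Let $A\in\mathcal G_N$ have $P(A)\ge e^{-x}$, where $x\ge1$, and let $Q=P(\cdot\mid A)$. After an independent randomization, $\{1,\dots,N\}$ can be partitioned into random sets $\Delta,I_1,\dots,I_{1024}$ so that $E_Q|\Delta|\le72x$ and, for each $i$, the sequence equal to $Y_t$ on $I_i$ and to $\partial$ elsewhere is sparse under $Q$.*

PROOF. We begin with an inequality under $P$. For a set $B$ of pairs $(t,y)$, put $w(B)=\sum_{(t,y)\in B}\mu(y)$. For $0\le s<N$, let $B_s$ be any $\mathcal G_s$-measurable set of pairs with $t>s$. Call $t$ a *hit* if $(t,Y_t)\in\bigcup_sB_s$. Let $H$ be the number of hits, and let $\kappa=\sum_{s:B_s\ne\emptyset}[1+w(B_s)]$. We claim that

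$$E\,2^{H-16\kappa}\le4.\tag{3.5}$$

Put $\tau_0=0$. Given $\tau_i<N$, let $U=\bigcup_{s\le\tau_i}B_s$. Let $\tau_{i+1}$ be the first $t>\tau_i$ such that $t=N$, or $B_t\ne\emptyset$, or the part of $U$ with times in $(\tau_i,t]$ has weight at least $1/8$. The number $J$ of intervals so formed is at most $1+8\kappa$.

Hits strictly between $\tau_i$ and $\tau_{i+1}$ come from a subset of $U$ that is known at time $\tau_i$ and has weight less than $1/8$. By (3.4), at time $\tau_i$ and after each visit to this subset, a further visit has conditional probability at most $1/4$. So the number $H_i$ of hits in $(\tau_i,\tau_{i+1}]$ satisfies

$$E(2^{H_i}\mid\mathcal G_{\tau_i})\le2\sum_{j\ge0}2^j4^{-j}=4 .$$

Successive conditioning gives $E2^{H-2J}\le1$, which proves (3.5). By Jensen's inequality,

$$E_QH\le16E_Q\kappa+4x.\tag{3.6}$$

We now choose the $B_s$ in the order $s=N-1,\dots,0$. Define

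$$r_{s,t}(y)=Q\{Y_t=y,\ (t,y)\notin B_u\text{ for }s<u<t\mid\mathcal G_s\},$$

$$O_s=\{(t,y):t>s,\ r_{s,t}(y)>64\mu(y)\},\qquad e_s=\sum_{(t,y)\in O_s}r_{s,t}(y),$$

taking $r_{s,t}=0$ on $Q$-null atoms. Let $B_s=O_s$ if $e_s>64$, and $B_s=\emptyset$ otherwise. When $B_s\neq\emptyset$ we have $e_s\ge32[1+w(B_s)]$. Count each hit at the largest $s$ for which $B_s$ contains it. This gives

$$E_QH=E_Q\sum_se_s1\{B_s\ne\emptyset\}\ge32E_Q\kappa .$$

Together with (3.6), this shows that $E_QH\le8x$. Let $\Delta$ consist of the hits and of all $t$ with $(t,Y_t)\in O_0$. Then $E_Q|\Delta|\le8x+64\le72x$, and $\{t\in\Delta\}\in\mathcal G_t$.

Put $q_{s,t}(y)=Q\{Y_t=y,\ t\notin\Delta\mid\mathcal G_s\}$. This is at most $r_{s,t}(y)$, and it vanishes on $B_s\cup O_0$. Hence $q_{0,t}\le64\mu$, and

$$\sum_{t>s}\sum_yq_{s,t}(y)1\{q_{s,t}(y)>64\mu(y)\}\le64 .$$

Give the indices independent uniform colors in $\{1,\dots,1024\}$. Let $I_i$ be the set of indices of color $i$ outside $\Delta$, and let $\mathcal H_s$ be generated by $\mathcal G_s$ and the first $s$ colors. For each color $p_{s,t}=q_{s,t}/1024$, and sparseness follows. □

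A multiset in $\mathcal X$ is identified with its multiplicity function $G$.

**LEMMA 3.3.** *Let $Z_1,\dots,Z_N$ be sparse under $Q$. There are random integers $d(s)\ge0$ and nonnegative random variables $\Lambda_h$, $h\ge0$, with*

$$Q\{d(s)\ge r\mid\mathcal H_s\}\le16^{-r},\qquad E_Q\Lambda_h\le8\cdot4^{-h}N,\tag{3.7}$$

*such that, for every multiset $G$, every function $\psi\ge0$ and all $\lambda,u>0$,*

$$Q\{\Lambda_h\le\lambda,\ (Z_s:d(s)=h)\text{ contains }G\}\le\prod_y\frac{(6\lambda\mu(y))^{G(y)}}{G(y)!},\tag{3.8}$$

$$Q\Big\{\sum_{s:d(s)\ge h}\psi(Z_s)>10\Lambda_h\,\mu\psi+5u\|\psi\|_\infty\Big\}\le2e^{-u}.\tag{3.9}$$

PROOF. For $1\le s<t\le N$, write $s\to t$ if $Z_t\ne\partial$ and $p_{v,t}(Z_t)>\mu(Z_t)$ for *every* $v\in[s,t)$. This event belongs to $\mathcal H_t$, and it implies $v\to t$ for all $v\in[s,t)$. For fixed $y$, stop the martingale $p_{v,t}(y)$ at the first $v\in[s,t)$ at which it is at most $\mu(y)$. We obtain $Q\{Z_t=y,\ s\not\to t\mid\mathcal H_s\}\le\mu(y)$, and so

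$$E_Q[\psi(Z_t)1\{s\not\to t\}\mid\mathcal H_s]\le\mu\psi.\tag{3.10}$$

Let $c_r(s,t)$ be the number of chains $s=t_0\to t_1\to\dots\to t_r=t$, with $c_0(s,t)=1\{s=t\}$. It is $\mathcal H_t$-measurable. By (3.3) and induction,

$$E_Q\Big[\sum_tc_r(s,t)\,\Big|\,\mathcal H_s\Big]\le16^{-r}.\tag{3.11}$$

Let $d(s)$ be the greatest length of a chain starting at $s$. Fix $h$, put $r=\lfloor h/2\rfloor$ and $\rho=16^{-r}$, and define

$$\Lambda_h=\rho N+\#\{v:d(v)\ge r\}.$$

Then (3.7) follows from (3.11).

Suppose that $s<t$ and $d(s)\ge h$. At least one of the following holds:

(a) some chain leads from $s$ to $t$;

(b) a chain of length $r$ leads from $s$ to some $v<t$ with $v\not\to t$;

(c) $s\not\to t$, and $d(v)\ge r$ for every $v\in[s,t)$.

To see this, suppose (a) fails, and take a chain $s=t_0\to\dots\to t_h$. If $t_r<t$, then (b) holds. Otherwise each $v\in[s,t)$ lies in some $[t_i,t_{i+1})$ with $i<r$. Then $v\to t_{i+1}$, so $d(v)\ge h-i\ge r$, and (c) holds.

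For $z>0$ introduce the $\mathcal H_t$-measurable weights

$$\alpha(s,t)=e^{-z(t-s)}1\{s\not\to t\}+e^{-z\rho(t-s)}\sum_{s\le v<t}c_r(s,v)1\{v\not\to t\},\qquad c(s,t)=\sum_{j\ge1}c_j(s,t).$$

By (3.10), (3.11) and $\sum_{j\ge1}e^{-zj}\le1/z$,

$$E_Q\Big[\sum_{t>s}\alpha(s,t)\psi(Z_t)\,\Big|\,\mathcal H_s\Big]\le\frac{2\mu\psi}z,\qquad E_Q\Big[\sum_{t>s}c(s,t)\,\Big|\,\mathcal H_s\Big]\le1.\tag{3.12}$$

Let $s_1<\dots<s_k$ all have $d(s_j)\ge h$. The gaps $[s_j,s_{j+1})$ of type (c) have total length at most $\#\{v:d(v)\ge r\}$. The lengths of the other gaps, together with $s_1$, add up to at most $N$. Therefore

$$e^{-z\Lambda_h}\le e^{-z\rho s_1}\,1\{d(s_k)\ge r\}\prod_{j<k}[\alpha(s_j,s_{j+1})+c(s_j,s_{j+1})].\tag{3.13}$$

If all $d(s_j)$ equal $h$, case (a) cannot occur, and the terms $c$ may be omitted.

Multiply (3.13) by $\prod_j\psi_j(Z_{s_j})$, where $\psi_j\ge0$, and sum over the indices. On the right, extend the sum to all increasing $k$-tuples and condition successively, starting from the last index. The indicator contributes at most $\rho$. Each gap is bounded by (3.12), and the sum over $s_1$ contributes at most $\mu\psi_1/(z\rho)$. In particular,

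$$E_Q\Big[e^{-z\Lambda_h}\sum_{\substack{s_1<\dots<s_k\\ d(s_j)=h}}\prod_j\psi_j(Z_{s_j})\Big]\le\prod_j\frac{2\mu\psi_j}z .$$

If $G$ has $k\ge1$ elements, take $z=k/\lambda$ and let the $\psi_j$ be indicators of points. Summing over the $k!/\prod_yG(y)!$ orderings of $G$ proves (3.8), because $k!\,(2e/k)^k\le6^k$.

For (3.9), assume $\|\psi\|_\infty=1$, and take $\psi_j=\psi$ and $z=2\mu\psi$. Keeping the terms $c$, the same computation bounds the corresponding sum over $d(s_j)\ge h$ by $2^k$. Multiplying by $4^{-k}$ and adding over $k\ge0$, we get

$$E_Q\Big[e^{-2\Lambda_h\mu\psi}\prod_{d(s)\ge h}(1+\psi(Z_s)/4)\Big]\le2 .$$

Since $\log(1+y/4)\ge y/5$ on $[0,1]$, Markov's inequality gives (3.9). □

We shall use the following result for a class of nonnegative functions on the finite set $\mathcal X$ [Park and Pham (2024), Theorem 3.1].

**(PP)** *If $V_k>0$, there is a family $\mathcal C$ of multisets with*

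$$\sum_{G\in\mathcal C}\prod_y\frac{(ek\mu(y))^{G(y)}}{G(y)!}\le\frac12$$

*such that every multiset $D$ with $\sup_f\sum_yD(y)f(y)\ge LV_k$ contains a member of $\mathcal C$.*

Recall also Talagrand's functionals. A refining sequence of partitions of a pseudometric space is admissible if its term of index $0$ has one cell and its term of index $l$ has at most $2^{2^l}$ cells. For $j=1,2$,

$$\gamma_j=\inf\sup_t\sum_{l\ge0}2^{l/j}\operatorname{diam}A_l(t),$$

where $A_l(t)$ is the cell containing $t$, and the infimum is over admissible sequences. We always take $\gamma_1$ in the supremum norm and $\gamma_2$ in $L^2(\mu)$. Families of functions are regarded as indexed sets with the induced pseudometric.

The next lemma allows the functions to change from layer to layer, as will be necessary in Section 4. Put $h_*=\lceil\log_2N\rceil$ and $k_h=\lceil2^{-h}N\rceil$ for $0\le h\le h_*$.

**LEMMA 3.4.** *Let $\phi_m\le1/8$ and let $\mathcal F$ be finite. Suppose that functions $b_{h,f}$ and numbers $\beta_h$ satisfy*

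$$E\sup_f\sum_{i\le k_h}|b_{h,f}(X_i^*)|\le\beta_h,\qquad0\le h\le h_*,\tag{3.14}$$

*and that, for $g_{h,f}=|b_{h,f}-b_{h-1,f}|$,*

$$\gamma_1(\{g_{h,f}:f\in\mathcal F\}\cup\{0\})\le\beta_h+\beta_{h-1},\qquad1\le h\le h_*.\tag{3.15}$$

*Put $\beta=\sum_h\beta_h$, and let $x\ge1$. With probability at least $1-e^{-x}$, there is a set $\Delta$ of at most $Lmx$ indices such that*

$$\sup_f\sum_{i\le n,\ i\notin\Delta}|b_{0,f}(X_i)|\le Lm\beta.$$

PROOF. We first show that there is an absolute constant $L_1$ such that every sparse sequence satisfies

$$Q\Big\{\sup_f\sum_s|b_{0,f}(Z_s)|>L_1\beta\Big\}\le2^{-12}.\tag{3.16}$$

By the triangle inequality, the sum in (3.16) is at most

$$\sum_{h<h_*}\sum_{d(s)=h}|b_{h,f}(Z_s)|+\sum_{d(s)\ge h_*}|b_{h_*,f}(Z_s)|+\sum_{h=1}^{h_*}\sum_{d(s)\ge h}g_{h,f}(Z_s).\tag{3.17}$$

Consider the first term. For a positive integer $u$, put $\lambda_h=u2^{-3h/2}N$. By (3.7), $Q\{\Lambda_h>\lambda_h\}\le8\cdot2^{-h/2}/u$. Apply (PP) to $\{|b_{h,f}|\}$ with $k=6u^2k_h$; if $V_k=0$, these functions vanish and nothing is needed. Subadditivity gives $V_k\le6u^2\beta_h$. Every member of $\mathcal C$ is nonempty, and $6\lambda_h/k\le2^{-h/2}/u$. Summing (3.8) over $\mathcal C$, we therefore obtain

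$$Q\Big\{\sup_f\sum_{d(s)=h}|b_{h,f}(Z_s)|>Lu^2\beta_h\Big\}\le9\cdot2^{-h/2}/u .$$

So the first term of (3.17) is at most $Lu^2\beta$ for all $f$, outside an event of probability $31/u$.

Since $k_{h_*}=1$ and $p_{0,s}\le\mu$, (3.7) shows that the supremum of the second term has expectation at most $16^{-h_*}N\beta_{h_*}\le\beta_{h_*}$.

For the third term, fix $h$ and write $\beta'=\beta_h+\beta_{h-1}$. Choose admissible partitions of the family in (3.15) whose cell diameters $e_l=e_l(g)$ satisfy $\sum_l2^le_l\le2\beta'$. Let $\pi_lg$ be a fixed representative of the cell of $g$, and put

$$\psi_{l,g}=\min\{(\pi_lg-2e_l)^+,\ 3(e_{l-1}-e_l)\},\qquad l\ge1 .$$

For each $l$ there are at most $2^{2^l}$ such functions. Since $|\pi_lg-g|\le e_l$,

$$\min\{(g-3e_l)^+,3(e_{l-1}-e_l)\}\le\psi_{l,g}\le3\min\{(g-e_l)^+,e_{l-1}-e_l\}.$$

As $0\le g\le e_0$ and $e_l\downarrow0$, summation gives $g\le\sum_l\psi_{l,g}\le3g$. Moreover $\sum_l2^l\|\psi_{l,g}\|_\infty\le12\beta'$. Apply (3.9) to every $\psi_{l,g}$, with $u2^l$ in place of $u$. For $u\ge2$, outside an event of probability $Le^{-u}$,

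$$\sum_{d(s)\ge h}g(Z_s)\le30\Lambda_h\,\mu g+60u\beta'\quad\text{for all }g .$$

By (3.14), $\mu g\le2^h\beta'/N$. Using (3.7) and integrating in $u$, we get $E_Q\sup_g\sum_{d(s)\ge h}g(Z_s)\le L\beta'$. The supremum of the third term thus has expectation at most $L\beta$. The three estimates and Markov's inequality prove (3.16).

Now let $Y_1,\dots,Y_N$ be as in Lemma 3.2. Let $T$ be the least number of indices whose removal makes $\sup_f\sum_s|b_{0,f}(Y_s)|$ at most $1024L_1\beta$. Suppose that $A=\{T>144x\}$ had probability greater than $e^{-x}$, and apply Lemma 3.2. With $Q$-probability at least $1-\frac12-1024\cdot2^{-12}>0$, we would have $|\Delta|\le144x$, and each $I_i$ would contribute at most $L_1\beta$. This contradicts $Q(A)=1$. Hence $P\{T>144x\}\le e^{-x}$ for all $x\ge1$, and $Ee^{T/288}\le e^2$.

Finally, for $1\le i\le m$ the sequence $Y_s=X_{i+(s-1)m}$ satisfies (3.4). Let $T_i$ be the corresponding number. By convexity, $E\exp\{\sum_iT_i/(288m)\}\le e^2$. So $\sum_iT_i\le288m(x+2)$ with probability at least $1-e^{-x}$. □

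PROOF OF THEOREM 3.1. If $v_k\ge0$ is nondecreasing and subadditive, then $v_j\le4\sum_{j/2<k\le j}v_k/k$. Each integer lies in at most two of the intervals $(k_h/2,k_h]$, so that

$$\sum_{h\le h_*}v_{k_h}\le8\sum_{k\le N}v_k/k.\tag{3.18}$$

For finite $\mathcal X$ and $\mathcal F$, apply Lemma 3.4 with $b_{h,f}=f$ and $\beta_h=V_{k_h}$. This also covers finite classes of simple functions, since replacing $X_i$ by its cell in a finite partition does not increase $\phi_m$.

In general, approximate $\mathcal F$ from below by increasing finite classes of simple functions, keeping the right side of (3.2) fixed. The corresponding events decrease. On their intersection one set $\Delta$ serves for infinitely many approximations, and therefore for $\mathcal F$. □

## 4. Tail inequalities for general empirical processes

Let $K_n$ be the least constant such that

$$\operatorname{Var}S_j(g)\le K_n\,j\operatorname{Var}g(X_1),\qquad j\le n,\tag{4.1}$$

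for all bounded measurable $g$. Always $K_n\le1+4\sum_{1\le j<n}\phi_j^{1/2}$, and $K_n$ is bounded as soon as $\sum_k\phi_{2^k}^{1/2}<\infty$ [Ibragimov (1975)]. We do not assume that it is bounded. For $n\ge m$ and $N=\lceil n/m\rceil$, put

$$\sigma^2=\max_{m\le j\le n}\ \sup_{f\in\mathcal F}\frac{\operatorname{Var}S_j(f)}j,\qquad\Gamma=(mK_n)^{1/2}R_N+m\sum_{k=1}^N\frac{R_k}k.\tag{4.2}$$

**THEOREM 4.1.** *Let $\mathcal F$ be a countable class of measurable functions with $|f|\le1$, and let $n\ge m$. If $\phi_m\le1/8$, then*

$$P\{M_n(\mathcal F)>L[\sigma(nx)^{1/2}+\Gamma+mx]\}\le e^{-x},\qquad x\ge1.\tag{4.3}$$

*For $0<\varepsilon<1$ there are $\delta_\varepsilon>0$ and $C_\varepsilon<\infty$, depending only on $\varepsilon$, such that $\phi_m\le\delta_\varepsilon$ implies*

$$P\{M_n(\mathcal F)>(1+\varepsilon)\sigma(2nx)^{1/2}+C_\varepsilon(\Gamma+mx)\}\le C_\varepsilon e^{-x},\qquad x>0.\tag{4.4}$$

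PROOF. By monotone convergence we may take $\mathcal F$ finite. Uniform approximation by simple functions then allows us to take $\mathcal X$ finite. Indeed $M_n$, $R_k$ and $\sigma$ converge, while passing to a finite partition increases neither $\phi_m$ nor $K_n$.

The decomposition theorem [Talagrand (2021), Theorem 6.8.3; see also Bednorz and Martynek (2022)] states that, for each $k$, the class $\{f-\mu f\}$ is contained in a sum $\mathcal A+\mathcal B$, where $0\in\mathcal A$ and

$$k^{1/2}\gamma_2(\mathcal A)+\gamma_1(\mathcal A)+E\sup_{b\in\mathcal B}\sum_{i\le k}|b(X_i^*)|\le LR_k.\tag{4.5}$$

Apply it with $k=k_h$ for each $h\le h_*$, and write $f-\mu f=a_{h,f}+b_{h,f}$. Then $|b_{h,f}-b_{h-1,f}|=|a_{h,f}-a_{h-1,f}|$. The common refinement of two admissible sequences becomes admissible when its index is shifted by one. Hence (3.14) and (3.15) hold with $\beta_h=LR_{k_h}$. As $R_k$ is nondecreasing and subadditive, (3.18) gives $m\beta\le L\Gamma$, and in particular $mR_N\le L\Gamma$.

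Write $a_f=a_{0,f}$ and $b_f=b_{0,f}$. Choose admissible partitions of $\mathcal F$ for which the diameters $d_l(f)$ and $e_l(f)$ of $\{a_g:g\in A_l(f)\}$, in $L^2(\mu)$ and in the supremum norm, satisfy

$$\sum_l2^{l/2}d_l(f)\le LN^{-1/2}R_N,\qquad\sum_l2^le_l(f)\le LR_N.\tag{4.6}$$

Let $\pi_lf\in\mathcal F$ represent $A_l(f)$. In proving (4.4) we may assume that $x$ exceeds a constant depending on $\varepsilon$. Define $q\ge0$ by $2^q\le\varepsilon x<2^{q+1}$, and put $\pi=\pi_q$. Then

$$M_n(f)\le M_n(\pi f)+M_n(a_f-a_{\pi f})+M_n(b_f-b_{\pi f}).\tag{4.7}$$

There are at most $e^{\varepsilon x}$ functions $\pi f$. Apply Lemma 2.2 to each, with $(1+\varepsilon)x$ in place of $x$. Outside an event of probability $3e^{-x}$,

$$\sup_fM_n(\pi f)\le(1+\varepsilon)^{3/2}\sigma(2nx)^{1/2}+2C_\varepsilon mx.\tag{4.8}$$

Next, $a_f-a_{\pi f}=\sum_{l>q}(a_{\pi_lf}-a_{\pi_{l-1}f})$, and there are at most $2^{2^l}$ increments of index $l$. To each nonzero increment $g$ apply (2.2), with $v=3K_n^{1/2}\|g\|_{L^2(\mu)}$, $B=\|g\|_\infty$, and $3\cdot2^l/\varepsilon$ in place of $x$. The exceptional probabilities add up to at most $\sum_{l>q}\exp(-2^{l+1}/\varepsilon)\le e^{-x}$. Off these events, (4.6) gives

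$$\sup_fM_n(a_f-a_{\pi f})\le L\varepsilon^{-1}[(nK_n/N)^{1/2}+m]R_N\le L\Gamma/\varepsilon.\tag{4.9}$$

Finally, let $c_f=b_f-b_{\pi f}$. By (4.6) and (3.14),

$$\|c_f\|_\infty\le4+e_q(f)\le4+LR_N/(\varepsilon x),\qquad n\mu|c_f|\le2m\beta_0.$$

Apply Lemma 3.4, and bound each discarded term by $\|c_f\|_\infty$. Outside an event of probability $e^{-x}$, for all $f$,

$$M_n(c_f)\le\sum_{i\le n}|c_f(X_i)|+n\mu|c_f|\le Lm\beta+Lmx\|c_f\|_\infty\le L(\Gamma/\varepsilon+mx).\tag{4.10}$$

Combining (4.7)–(4.10), and replacing $\varepsilon$ by $\varepsilon/3$, proves (4.4).

For (4.3), take $\varepsilon=1/2$ and use (2.2) instead of Lemma 2.2 in (4.8). This gives the probability $3e^{-x}$ for $x\ge2$. It remains to replace $x$ by $3x$. □

If $K_n$ is bounded and $R_k=O(k^\alpha)$ for some $\alpha>0$, then $\Gamma=O(n^\alpha)$. Thus any such rate for independent samples carries over, with exponential tails, whether or not $\mathcal F$ is a Donsker class.

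**REMARK 1.** The constant in $\sigma(2nx)^{1/2}$ cannot be lowered, by the central limit theorem.

The sum $\sum R_k/k$ cannot be replaced by $R_N$. Let $\mu$ be uniform on $n^3$ points, and let $\mathcal F$ consist of the indicators of these points. Consider the chain that stays put with probability $1/8$ and otherwise draws afresh from $\mu$. Then $\phi_1\le1/8$, $K_n\le9/7$, $n\sigma^2\le2$, and $R_k\le2$ for $k\le n$. Yet its longest run, and hence $M_n(\mathcal F)$, is at least of order $\log n$ with probability tending to one.

The term $mx$ is also needed. Take the holding probability $1-3/m$, with $m\ge6$, and the indicator of a set of measure $m/n$. Then $\Gamma+\sigma n^{1/2}\le Lm$. For $1\le y\le n/(2m)$, a stay of length $my$ in this set has probability at least $e^{-Ly}$.

**REMARK 2.** Boundedness of $K_n$ implies no mixing rate. Let $U_i$ be independent and uniform modulo 1. Let $U_i'=U_{i-\ell}+U_{i-2\ell}$ with probability $\eta/\ell$, and let $U_i'$ be a fresh uniform variable otherwise, independently over $i$. The pairs $(U_i,U_i')$ are pairwise independent. For even $\ell$ and $\eta\le1/2$, they have $\phi_1\le2\eta$, $\phi_{2\ell+1}=0$ and $\phi_{\ell/2}\ge\eta/4$. Take the product of independent such sequences, with $\eta=2^{-k}$ and rapidly increasing $\ell=\ell_k$. It is ϕ-mixing and has $K_n=1$, while $\phi_n$ exceeds any prescribed null sequence infinitely often.

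## 5. Kiefer's inequality for Kolmogorov–Smirnov statistics

Let the $X_i$ now take values in $[0,1]^p$, with distribution function $F$. Let $F_n$ be the empirical distribution function, and put

$$W_n=n^{1/2}(F_n-F),\qquad D_n=\sup_{\mathbf t}|W_n(\mathbf t)|,\qquad D_n^*=\max_{j\le n}(j/n)^{1/2}D_j.\tag{5.1}$$

Then $D_n\le D_n^*=n^{-1/2}M_n(\mathcal F)\le n^{1/2}$, where $\mathcal F$ consists of the indicators of the rectangles $[\mathbf 0,\mathbf t]$ with rational $\mathbf t$.

**THEOREM 5.1.** *Let $\{X_i\}$ be stationary and ϕ-mixing.*

(i) *There are $c>0$ and $C<\infty$ with $\sup_nP\{D_n^*>\lambda\}\le Ce^{-c\lambda^2}$ for all $\lambda>0$ if and only if $\{D_n\}$ is bounded in probability.*

(ii) *Suppose that $W_n$ converges in law, in the Skorokhod topology, to a centered Gaussian process $W$ with continuous paths. Put $\tau^2=\sup_{\mathbf t}EW^2(\mathbf t)$. For every $\varepsilon>0$ there are $C<\infty$ and $\eta>0$, depending on $\varepsilon$ and the sequence, such that*

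$$P\{D_n^*>\lambda\}\le C\exp\Big\{-\frac{\lambda^2}{2(\tau^2+\varepsilon)}\Big\},\qquad n\ge1,\quad0<\lambda\le\eta n^{1/2}.\tag{5.2}$$

(iii) *If $\phi_m\le1/8$, then for all $n$ and all $x\ge1$,*

$$P\{D_n^*>L(K_n+m)^{1/2}(p^{1/2}+x^{1/2})\}\le e^{-x}.\tag{5.3}$$

PROOF. Necessity in (i) is clear. Conversely, choose $v$ with $P\{D_j>v\}\le1/8$ for all $j$. By (2.2), $P\{D_n^*>L(v+m)x^{1/2}\}\le e^{-x}$ for $1\le x\le n$. For $x>n$ the event is empty. This proves (i).

Under the hypothesis of (ii), part (i) gives uniform integrability, so $EW_j^2(\mathbf t)\to EW^2(\mathbf t)$. Fix $0<\zeta<1$. Since $W$ is continuous, there is a map $\pi$ of the cube into a finite grid such that, for all large $j$,

$$P\{\sup_{\mathbf t}|W_j(\mathbf t)-W_j(\pi\mathbf t)|>\zeta\}\le1/8,\qquad\max_{\mathbf t}EW_j^2(\pi\mathbf t)\le(\tau+\zeta)^2 .$$

Choose $m$ so that these inequalities hold for $j\ge m$ and $\phi_m\le\delta_\zeta$. Apply Lemma 2.2 at the grid points, and (2.2) with $v=\zeta$ to the class of differences. With a constant $C$ large enough to cover small $x$ and $n<m$, we get

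$$P\{D_n^*>[(1+\zeta)(\tau+\zeta)+L\zeta](2x)^{1/2}+Cxn^{-1/2}\}\le Ce^{-x}.$$

Take $\zeta$ so small that the bracket is less than $(\tau^2+\varepsilon)^{1/2}$, and put $x=\lambda^2/[2(\tau^2+\varepsilon)]$. If $\eta$ is small and $\lambda\le\eta n^{1/2}$, the threshold is at most $\lambda$. This proves (ii).

In (iii) we may assume $mx\le n$, since $D_n^*\le n^{1/2}$. The class $\mathcal F$ has Vapnik–Chervonenkis dimension $p$, so $R_k\le L(pk)^{1/2}$ [van der Vaart and Wellner (1996), Theorems 2.6.4 and 2.14.1]. Hence $\Gamma\le L[(K_n+m)pn]^{1/2}$. Also $\sigma^2\le K_n$ and $mx\le(mxn)^{1/2}$. Now (5.3) follows from (4.3). □

For $\tau>0$, letting $n\to\infty$ shows that no exponent larger than $1/(2\tau^2)$ is possible in (5.2). For independent vectors with continuous marginals $\tau^2=1/4$, which gives Kiefer's exponent $2$. By Theorem 2.1 of Sen (1974) and its proof, the hypothesis of (ii) holds when the marginals are uniform and $\sum n\phi_n^{1/2}<\infty$. Kiefer's inequality, with the exact exponent up to $\varepsilon$ in the range $\lambda\le\eta n^{1/2}$, therefore holds throughout the setting of that paper.

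## REFERENCES

[1] ADAMCZAK, R. (2008). A tail inequality for suprema of unbounded empirical processes with applications to Markov chains. *Electron. J. Probab.* **13** 1000–1034.

[2] BEDNORZ, W. and MARTYNEK, R. (2022). The suprema of infinitely divisible processes. *Ann. Probab.* **50** 397–417.

[3] BOUSQUET, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math. Acad. Sci. Paris* **334** 495–500.

[4] DEB, N. and MUKHERJEE, D. (2024). Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

[5] DEDECKER, J., KROLL, M., MERLEVÈDE, F. and WENDLER, M. (2026). The empirical process of strongly mixing data. arXiv:2612.26461.

[6] DEDECKER, J., MERLEVÈDE, F., PELIGRAD, M. and UTEV, S. (2009). Moderate deviations for stationary sequences of bounded random variables. *Ann. Inst. H. Poincaré Probab. Statist.* **45** 453–476.

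[7] DOUKHAN, P., MASSART, P. and RIO, E. (1995). Invariance principles for absolutely regular empirical processes. *Ann. Inst. H. Poincaré Probab. Statist.* **31** 393–427.

[8] IBRAGIMOV, I. A. (1975). A note on the central limit theorem for dependent random variables. *Theory Probab. Appl.* **20** 135–141.

[9] KIEFER, J. (1961). On large deviations of the empiric d.f. of vector chance variables and a law of the iterated logarithm. *Pacific J. Math.* **11** 649–660.

[10] MARTON, K. (1996). Bounding $\bar d$-distance by informational divergence: a method to prove measure concentration. *Ann. Probab.* **24** 857–866.

[11] MERLEVÈDE, F., PELIGRAD, M. and RIO, E. (2009). Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V* 273–292. IMS, Beachwood.

[12] PARK, J. and PHAM, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. *Ann. of Math.* **199** 1293–1321. Numbering as in arXiv:2204.10309.

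[13] PELIGRAD, M. (1985). An invariance principle for ϕ-mixing sequences. *Ann. Probab.* **13** 1304–1313.

[14] PELIGRAD, M., UTEV, S. and WU, W. B. (2007). A maximal $L_p$-inequality for stationary sequences and its applications. *Proc. Amer. Math. Soc.* **135** 541–550.

[15] RIO, E. (2000). Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris Sér. I* **330** 905–908.

[16] SAMSON, P.-M. (2000). Concentration of measure inequalities for Markov chains and Φ-mixing processes. *Ann. Probab.* **28** 416–461.

[17] SEN, P. K. (1974). Weak convergence of multidimensional empirical processes for stationary ϕ-mixing processes. *Ann. Probab.* **2** 147–154.

[18] TALAGRAND, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS* **81** 73–205.

[19] TALAGRAND, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* **126** 505–563.

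[20] TALAGRAND, M. (2021). *Upper and Lower Bounds for Stochastic Processes: Decomposition Theorems*, 2nd ed. Springer, Cham.

[21] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
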